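\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{The Price of Multiple Local Updates in MILE: Tight Round Complexity and an Exact Nonconvex Stepsize Threshold under Slow Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
MILE, proposed by Liu, Wang, and Wang, guarantees consensus and optimality in decentralized nonconvex optimization with $\tau$ local updates per communication round. We determine how far its guarantees can be improved for $L$-smooth objectives and exact gradients. Suppose that its constant stepsize $\alpha$ and weight $\xi$ are tuned optimally among the values that guarantee convergence. From a common initial point with optimality gap at most $\Delta$ and mean squared local gradient at most $2L\Delta$, MILE then takes $\Theta(\tau\chi L\Delta/\epsilon^2)$ rounds in the worst case to reach a small accuracy $\epsilon$, on every connected undirected network with condition number $\chi$. Thus, local updates increase its communication cost linearly. We also find the exact stepsize threshold when $\xi$ keeps a fixed relative margin from its stability limit and mixing is sufficiently slow, the latter being automatic for large $\chi$. In this regime, consensus and optimality hold on all problems if and only if $(1-\xi+\xi\lambda_2)(1+\alpha L)^\tau<1$, where $\lambda_2$ is the second largest eigenvalue of the mixing matrix. At equality, optimality of the average always holds but consensus can fail. Beyond it, both can fail. The case $\tau=1$ covers exact diffusion, NIDS, and $D^2$. Finally, for large $\chi$, no stepsize and weight guarantee consensus if a round may contain either $\tau$ or $\tau+1$ updates.
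\end{abstract}

\section{Introduction}
Communication is often the dominant cost of decentralized optimization, and a common remedy is to let agents perform several updates between two exchanges. Adding such updates to a bias-corrected method is delicate. For example, the recursion shared by exact diffusion (ED)~\cite{ED}, NIDS~\cite{NIDS}, and $D^2$~\cite{D2} often diverges when communication is simply skipped~\cite[Remark~2]{LED}. Liu, Wang, and Wang~\cite{MILE} repaired this recursion by damping the mixing matrix with a weight $\xi\in(0,\frac{2}{\tau+3})$, where $\tau$ is the number of local updates. Their algorithm, MILE, stores two vectors and transmits one. By lifting it to a time-invariant system, they proved $O(1/T)$ rates for both consensus and optimality in nonconvex settings.

Whether the local updates save communication depends on the constant in these rates. Existing results leave three gaps.

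\begin{itemize}
\item \textbf{Unknown Effect of Local Updates:} On a network with large condition number $\chi$, the round bound in~\cite{MILE} is at least of order $\tau^4\chi^{3/2}$ (see Section~\ref{sec_compare}). Since it is only an upper bound, a finer analysis might still show that local updates help.

\item \textbf{Lack of Necessary Conditions:} For convex objectives, NIDS admits any stepsize below $2/L$~\cite{NIDS}. The nonconvex conditions in~\cite{D2,SUDA,MILE} depend on the network and are only shown to be sufficient, even for $\tau=1$.

\item \textbf{Reliance on Periodicity:} Lifting requires all rounds to have equal length. It is unclear whether the algorithm requires this too.
\end{itemize}

In this paper, we address these gaps for smooth nonconvex objectives, exact gradients, and constant parameters. Our \textbf{contributions} are the following.

\begin{itemize}
\item \textbf{Tight Round Complexity:} Under the best parameters that guarantee convergence, the coefficient of $L\Delta/\epsilon^2$ in the worst-case round complexity of MILE is $\Theta(\tau\chi)$ on every network. It equals $(1+o(1))(\tau+2)\chi/4$ as $\chi\to\infty$ (Theorem~\ref{thm_rounds}, for a common initial point with bounded local gradients). Hence the factor $\tau^4\chi^{3/2}$ can be reduced to $\tau\chi$ and no further.

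\item \textbf{Exact Stepsize Threshold:} On every network, we construct examples showing that
\begin{align*}
(\tau+2)\xi(1-\lambda_N)&<4,\\
(1-\xi+\xi\lambda_2)(1+\alpha L)^\tau&<1
\end{align*}
are necessary for convergence (Theorem~\ref{thm_div}). They are also sufficient if the first holds with a fixed margin and $\tau\xi(1-\lambda_2)$ is below a constant depending only on that margin. In this regime, the threshold itself separates the two goals of~\cite{MILE}: optimality is guaranteed there, but consensus is not (Theorem~\ref{thm_exact}).

\item \textbf{Analysis up to the Threshold:} We write every problem as a convex perturbation of the hardest concave quadratic, and prove that such a perturbation cannot destabilize the lifted system in the above regime. The proof combines multipliers of Zames--Falb type~\cite{ZF,LRP}, one for each local step, with an averaging argument that controls the unstable dynamics of the network mean.

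\item \textbf{Necessity of Periodicity:} If $\tau\xi(1-\lambda_2)$ is below an absolute constant, a suitable schedule with rounds of length $\tau$ or $\tau+1$ causes exponential divergence for every stepsize (Theorem~\ref{thm_jitter}).
\end{itemize}

\section{Preliminaries}
\subsection{Notations}
We stack local variables as $x=(x_1,\dots,x_N)\in(\mathbb{R}^n)^N$, and $N\times N$ matrices act blockwise. With $J=\frac1N\mathbf{1}_N\mathbf{1}_N^{\top}$, we write $\bar x=Jx$ and $\tilde x=x-Jx$. The range and the kernel of $J$ are the consensus and disagreement subspaces. In $f(\bar x)$ and $\nabla f(\bar x)$, the vector $\bar x$ stands for its common block. Norms are Euclidean, and $\nm{x}_M^2=\ip{x}{Mx}$. We write $y\lesssim y'$ if $y\le Cy'$, and $y\asymp y'$ if both $y\lesssim y'$ and $y'\lesssim y$. The constant $C$ may change from line to line and depends only on the margin $\kappa$ in~\eqref{cond}.

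\subsection{Problem Settings}
A network of $N\ge2$ agents minimizes $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb{R}^n$. We put $F(x)=\sum_if_i(x_i)$. The assumptions, which hold throughout, are those of~\cite{MILE}.

\begin{assumption}\label{as1}
Each gradient $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as2}
The function $f$ attains its minimum $f^*$.
\end{assumption}
\begin{assumption}\label{as3}
The network is undirected and connected. Its mixing matrix $W$ is symmetric, satisfies $W\mathbf{1}_N=\mathbf{1}_N$, and has eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$.
\end{assumption}

The condition number of the network is $\chi=\frac{1-\lambda_N}{1-\lambda_2}$.

\section{Algorithm Description}
Fix $\tau\ge1$, $\alpha>0$, and $\xi>0$, and let $S=\xi(I-W)$. From an arbitrary $x(-1)$, MILE sets $x(0)=x(-1)-\alpha\nabla F(x(-1))$ and, for $t\ge0$,
\begin{align}
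x(t+1)=W(t)\big\{&2x(t)-x(t-1)-\alpha\nabla F(x(t))\nonumber\\
&+\alpha\nabla F(x(t-1))\big\},\label{mile}
\end{align}
where $W(t)=I-S$ if $\tau$ divides $t$, and $W(t)=I$ otherwise. We allow weights outside the interval prescribed in~\cite{MILE}. For $\tau=1$, \eqref{mile} is the recursion of ED, NIDS, and $D^2$.

A run achieves \emph{consensus} if $\tilde x(t)\to0$, and \emph{optimality} if $\nabla f(\bar x(t))\to0$. Given $\tau$, $W$, and $L$, the pair $(\alpha,\xi)$ is \emph{admissible} if both hold for every dimension, every problem satisfying Assumptions~\ref{as1} and~\ref{as2}, and every $x(-1)$. We define
\begin{gather*}
s=\xi(1-\lambda_2),\quad s_N=\xi(1-\lambda_N),\quad\rho=1-s,\\
\alpha^*=(\rho^{-1/\tau}-1)/L,
\end{gather*}
with $\alpha^*=\infty$ if $\rho\le0$. Thus $\alpha<\alpha^*$ means $\rho(1+\alpha L)^\tau<1$. For $\rho>0$, the relations $e^s\le\rho^{-1}=1+s/\rho$ give
\begin{align}\label{alphastar}
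s\le\tau\alpha^*L\le s/\rho.
\end{align}

\section{Divergence Analysis}\label{sec_div}
Our examples rest on a balance of areas in the phase plane of the slowest disagreement mode. One communication multiplies area by $\rho$, whereas each update in a concave region can multiply it by $1+\alpha L$.

Identify $\mathbb{R}^2$ with $\mathbb{C}$. For $h\in[0,L]$ and $\varrho_0>0$, let $\psi_h$ be a radial function whose derivative at radius $\varrho$ is $-h\varrho$ for $\varrho\le\varrho_0$ and $h(\varrho-2\varrho_0)$ otherwise. It is $h$-smooth and attains its minimum. Let $v$ be a real unit eigenvector of $S$ with eigenvalue $s'>0$, let $g\in\mathbb{C}$, and set
\begin{align}\label{hard}
f_i(x)=\psi_h(x)+v_i\ip{g}{x}.
\end{align}
Since $\sum_iv_i=0$, we have $f=\psi_h$, so Assumptions~\ref{as1} and~\ref{as2} hold.

Start from $x_i(-1)=v_iy(-1)$, and put $\beta_h=1+\alpha h$ and $b_h=\sum_{j=0}^{\tau-1}\beta_h^j$. As long as $|y|\le\varrho_0$, or always if $h=0$, we have $x_i(t)=v_iy(t)$ with $y(0)=\beta_hy(-1)-\alpha g$. Write $\dot y(t)=y(t)-y(t-1)$. Then \eqref{mile} reads
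\begin{align*}
\dot y(t+1)=(1-s')\beta_h\dot y(t)-s'y(t)
\end{align*}
if $\tau$ divides $t$, and $\dot y(t+1)=\beta_h\dot y(t)$ otherwise. One round therefore multiplies the state $(y,\dot y)$ by
\begin{align}\label{mono}
\Pi_h=\begin{bmatrix}1-b_hs'&b_h(1-s')\beta_h\\-s'\beta_h^{\tau-1}&(1-s')\beta_h^\tau\end{bmatrix},
\end{align}
and $\det\Pi_h=(1-s')\beta_h^\tau$. Every initial state $(y(0),\dot y(0))\in\mathbb{C}^2$ can be obtained by choosing $y(-1)$ and $g$.

\begin{theorem}\label{thm_div}
For every $W$ and $\tau$, the following statements hold with $n=2$.
\begin{enumerate}
\item If $(\tau+2)s_N\ge4$ or $\alpha\ge\alpha^*$, then consensus fails for some problem and initial value.
\item If $\tau s\le\frac12$ and $\alpha\ge\alpha^*$, then consensus fails for some problem from a common initial point.
\item If $\tau s\le\frac12$ and $\alpha>\alpha^*$, then for some problem and initial value, consensus fails and $\nabla f(\bar x(t))$ is a nonzero constant.
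\end{enumerate}
\end{theorem}
\begin{proof}
1) The characteristic polynomial of $\Pi_0$ equals $\tau s'$ at $1$ and $4-(\tau+2)s'$ at $-1$. If $(\tau+2)s_N\ge4$, take $h=0$ and $s'=s_N$. Then $\Pi_0$ has a real eigenvalue at most $-1$, and we start at its eigenvector.

Otherwise, $\alpha\ge\alpha^*$ and $0<\rho<1$. Take $s'=s$. The polynomial is positive at $\pm1$ and $\det\Pi_0=\rho$, so $\Pi_0$ has spectral radius below one. Since $\det\Pi_L\ge1$, continuity gives $h\in(0,L]$ for which $\Pi_h$ has an eigenvalue of modulus one. Starting at its eigenvector makes $|y(t)|$ periodic and not identically zero. We choose $\varrho_0>\max_t|y(t)|$.

2) Take $s'=s$ and $h=\alpha^*L/\alpha$. Then $\det\Pi_h=1$ and $0<b_hs\le\tau s/\rho\le1$. The trace is $2-b_hs$, so both eigenvalues are nonreal and have modulus one. For $y(-1)=0$ and $g=1$, the state is thus bounded and bounded away from zero. We again choose $\varrho_0$ large.

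3) Take the same $s'$ and $h$, where now $h<L$, and start at an eigenvector. The one-step maps are real and invertible. Hence every $(y(t),y(t-1))$ is an eigenvector of a real matrix for a nonreal eigenvalue, and neither entry can vanish. By periodicity, $y_{\min}=\min_t|y(t)|>0$. Choose $i$ with $v_i\ne0$. Add to $f_i$ an $(L-h)$-smooth function supported in $\{|x|<|v_i|y_{\min}\}$ whose gradient at the origin is nonzero. The assumptions still hold and the trajectory is unchanged. Thus $\bar x(t)=0$ for all $t$, while $\nabla f(0)\ne0$.
\end{proof}

\begin{remark}
Divergence above $\alpha^*$ can be generic, even when $f$ is strongly convex. On a star with equal edge weights and $N\ge5$, give two leaves the curvature $-L$ and all other agents the curvature $L$. The difference between the two leaves evolves by $\Pi_L$ with $s'=s$. For $\alpha>\alpha^*$, it grows exponentially for almost all linear terms and initial values.
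\end{remark}

\section{Convergence Analysis}
We now show that the examples above are extremal. Section~\ref{sec_lift} lifts MILE around the concave quadratic. Sections~\ref{sec_cons} and~\ref{sec_opt} establish convergence up to the threshold. Section~\ref{sec_rounds} derives the round complexity, and Section~\ref{sec_jitter} treats unequal rounds.

Fix $\kappa\in(0,1)$. In Sections~\ref{sec_lift}--\ref{sec_opt}, we assume that a number $a$ satisfies
\begin{equation}\label{cond}
\left\{\begin{aligned}
&(\tau+2)s_N\le4(1-\kappa),\\
&\alpha L\le a\le\min\{\alpha^*L,\ \delta_\kappa/\tau^2\},
\end{aligned}\right.
\end{equation}
where $\delta_\kappa\in(0,1)$ is sufficiently small and depends only on $\kappa$. Every weight allowed in~\cite{MILE} satisfies the first line with $\kappa=(1+\lambda_N)/2$.

\subsection{Lifted Form of MILE}\label{sec_lift}
Define $\beta=1+a$ and
\begin{gather*}
b_j=\sum_{l=0}^{j-1}\beta^l,\quad b=b_\tau,\quad B=\beta^\tau,\quad\eta=B-1=ab,\\
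r=b\eta/B=2-2\cos\theta,\quad\theta\in(0,\pi/2).
\end{gather*}
For small $\delta_\kappa$, we have $B\le2$, $\tau\le b\le\tau B$, $\eta\le b\eta\le2r\le\kappa$, and $\theta^2\asymp r\asymp\tau^2a$.

The function $G(x)=\alpha F(x)+\frac a2\nm{x}^2$ is convex with modulus $a-\alpha L\ge0$ and is $2a$-smooth. By~\cite[Theorem~2.1.5]{Nesterov},
\begin{align}
\mathcal{B}(y,x)&:=G(y)-G(x)-\ip{\nabla G(x)}{y-x}\nonumber\\
&\ge\nm{\nabla G(y)-\nabla G(x)}^2/(4a).\label{breg}
\end{align}

Let $Z_k$ be the vector in braces in~\eqref{mile} at $t=k\tau$. For $0\le j<\tau$, put $x_{k,j}=x(k\tau+1+j)$ and $u_{k,j}=\nabla G(x_{k,j})$. The vector $x(t)-x(t-1)+\alpha\nabla F(x(t-1))$ vanishes at $t=0$ and has a constant value $c_k$ for $k\tau<t\le(k+1)\tau$. With $c_{-1}=0$ and $x_{k,\tau}:=Z_{k+1}$, MILE becomes
\begin{equation}\label{rounds}
\left\{\begin{aligned}
x_{k,0}&=(I-S)Z_k,\qquad c_k=c_{k-1}-SZ_k,\\
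x_{k,j+1}&=\beta x_{k,j}-u_{k,j}+c_k.
\end{aligned}\right.
\end{equation}
The weights $\pi_j=\beta^{\tau-1-j}/b$ sum to one and are at least $1/(2\tau)$. Write $\hat u_k=\sum_j\pi_ju_{k,j}$ and $\gamma_j=b_j/b\in[0,1)$. Solving \eqref{rounds} over one round gives
\begin{align}
Z_{k+1}&=B(I-S)Z_k+bc_k-b\hat u_k,\label{Zrec}\\
x_{k,j}&=(1-\gamma_j)(I-S)Z_k+\gamma_jZ_{k+1}+e_{k,j}.\label{interp}
\end{align}
Here $e_{k,j}=\sum_{l=0}^{\tau-1}\omega_{jl}u_{k,l}$ with $\omega_{jl}=b_j\pi_l-\beta^{j-1-l}\mathbf{1}_{\{l<j\}}$. Note that $|\omega_{jl}|\le2$ and $\sum_l\omega_{jl}=0$.

We introduce the differences between consecutive rounds,
\begin{gather*}
D_k=Z_{k+1}-Z_k,\qquad\sigma_k=D_k+D_{k+1},\\
d_{k,j}=x_{k+1,j}-x_{k,j},\qquad p_{k,j}=u_{k+1,j}-u_{k,j},
\end{gather*}
together with $\hat p_k=\sum_j\pi_jp_{k,j}$, $\Gamma=\frac12(I-B(I-S))$, and $A=I-\Gamma$. Differencing \eqref{Zrec} yields, for $k\ge0$,
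\begin{align}\label{osc}
A(D_{k+1}-D_k)+\Gamma\sigma_k+bSZ_{k+1}=-b\hat p_k.
\end{align}
This is a forced oscillator with damping $\Gamma$. All its matrices commute, $bS\preceq8I$, and $bS=rI+\frac{2b}{B}\Gamma$. On the disagreement subspace, $a\le\alpha^*L$ gives $0\preceq\Gamma\preceq S$. On the consensus subspace, the damping is negative: $\Gamma=-\frac\eta2I$.

\subsection{Consensus Analysis}\label{sec_cons}
Define the energy
\begin{align*}
E_k&=\ip{D_k}{AD_k}+b\ip{Z_k}{SZ_{k+1}}\\
&=\nm{D_k}^2_{A-bS/4}+\tfrac b4\nm{Z_k+Z_{k+1}}_S^2.
\end{align*}
By \eqref{cond}, $A-\frac b4S=\frac{1+B}{2}I-\frac{2B+b}{4}S\succeq(B\kappa-\frac\eta2)I\succeq\frac\kappa2I$. Therefore,
\begin{align}\label{coercive}
E_k\asymp\nm{D_k}^2+b\nm{Z_k}_S^2+b\nm{Z_{k+1}}_S^2.
\end{align}
Taking the inner product of \eqref{osc} with $\sigma_k$ gives
\begin{align}\label{energy}
E_{k+1}-E_k+\ip{\sigma_k}{\Gamma\sigma_k}=-b\ip{\hat p_k}{\sigma_k}.
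\end{align}
When $a=\alpha^*L$, the slowest disagreement mode has no damping. The forcing must then be controlled through its sign.

Fix $K\ge1$ and $T=(K+1)\tau$. We extend the finite trajectory to all $k\in\mathbb{Z}$ by setting $x_{k,j}=x_{0,j}$ for $k<0$ and $x_{k,j}=x_{K,j}$ for $k>K$, still with $u_{k,j}=\nabla G(x_{k,j})$. Then $d$ and $p$ are supported on $0\le k<K$. We also set $D_k=0$ outside $0\le k\le K$, and keep $\sigma_k=D_k+D_{k+1}$. Sequences carry the $\ell^2(\mathbb{Z})$ inner product. For doubly indexed families, $d_j$ denotes the sequence $k\mapsto d_{k,j}$, and $\ip{p}{d}=\sum_j\pi_j\ip{p_j}{d_j}$, with the associated norm. Define the nonnegative quantities
\begin{gather*}
E^*=\max_{0\le k\le K}E_k,\quad H=\sum_{k=0}^{K-1}\nm{\tilde\sigma_k}_\Gamma^2,\quad P=\ip{p}{d},\\
V=\tau\sum_{t=1}^T\nm{\bar x(t+1)-\bar x(t)}^2,\\
\Phi=E^*+H+bP+\eta V.
\end{gather*}
Inequality \eqref{breg} gives $\nm{p}^2\le2aP$. Together with $\bar Z_k=\bar x(k\tau+1)$ and the Cauchy--Schwarz inequality, this yields
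\begin{align}\label{basic}
b^2\nm{\hat p}^2\le b^2\nm{p}^2\le2\eta\Phi,\quad\nm{\bar D}^2\le V,\quad\nm{\bar d_j}^2\le V.
\end{align}

Let $z$ denote the shift, $(zy)_k=y_{k+1}$, and put
\begin{align*}
R=z+z^{-1}-2\cos\theta,\qquad\phi_j=(1-\gamma_j)/B+\gamma_jz.
\end{align*}
The operator $R$ annihilates oscillations of frequency $\theta$. Our first lemma bounds the deviation of the trajectory from such an oscillation.

\begin{lemma}\label{lem_res}
For every $0\le j<\tau$,
\begin{gather*}
\sum_{k=1}^K\nm{(R\tilde Z)_k}^2\lesssim b\Phi,\\
\nm{RD}^2+\nm{d_j-\phi_jD}^2+\nm{Rd_j}^2\lesssim b\Phi.
\end{gather*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app_res}.
\end{proof}

Convexity gives $\ip{p_j}{d_j}\ge0$, but \eqref{energy} pairs $p_j$ with $\sigma$, whose phase differs from that of $d_j$. The next lemma corrects the phase separately for each local step.

\begin{lemma}\label{lem_mult}
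We have $b\ip{\hat p}{\sigma}\ge\frac12bP-C\sqrt r\,\Phi$.
\end{lemma}
\begin{proof}
Fix $j$ and omit it from $x_{k,j}$ and $u_{k,j}$. Let $M_+(z)=4+3z+2z^2+z^3$ and $M_-(z)=M_+(z^{-1})$. In the following finite sum, the values of $G$ telescope to zero:
\begin{align*}
0&\le\sum_{k\in\mathbb{Z}}\big\{\mathcal{B}(x_{k+4},x_k)+4\mathcal{B}(x_{k-1},x_k)\big\}\\
&=\sum_{k\in\mathbb{Z}}\ip{u_k}{5x_k-x_{k+4}-4x_{k-1}}\\
&=\sum_{k\in\mathbb{Z}}\ip{u_k}{(M_+d_j)_{k-1}-(M_+d_j)_k}=\ip{p_j}{M_+d_j}.
\end{align*}
Reversing time gives $\ip{p_j}{M_-d_j}\ge0$.

Let $\zeta=e^{\ii\theta}$. Since $\eta=O(\theta^2)$, we have, uniformly in $j$,
\begin{align*}
(1+\zeta)/\phi_j(\zeta)&=2+\ii(1-2\gamma_j)\theta+O(\theta^2),\\
M_+(\zeta)=\overline{M_-(\zeta)}&=10+10\ii\theta+O(\theta^2).
\end{align*}
Hence there are real $\mu_\pm$ such that $M_j=\frac12+\mu_+M_++\mu_-M_-$ satisfies $M_j(\zeta)\phi_j(\zeta)=1+\zeta$ exactly. They obey
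\begin{align*}
\mu_++\mu_-=\tfrac3{20}+O(\theta^2),\quad\mu_+-\mu_-=\tfrac{1-2\gamma_j}{10}+O(\theta).
\end{align*}
For small $\delta_\kappa$, both lie in $(0,1)$, so $\ip{p_j}{M_jd_j}\ge\frac12\ip{p_j}{d_j}$.

The real Laurent polynomial $1+z-M_j\phi_j$ has bounded degree and coefficients and vanishes at $\zeta^{\pm1}$. By long division, it equals $Q_jR$, where $Q_j$ also has bounded degree and coefficients. Thus
\begin{align*}
\sigma-M_jd_j=Q_jRD+M_j(\phi_jD-d_j)
\end{align*}
has norm at most $C\sqrt{b\Phi}$ by Lemma~\ref{lem_res}. Averaging over $j$ gives $\ip{\hat p}{\sigma}\ge\frac12P-C\nm{p}\sqrt{b\Phi}$. Finally, $b\nm{p}\sqrt{b\Phi}\lesssim\sqrt r\,\Phi$ by~\eqref{basic}.
\end{proof}

Summing \eqref{energy} over $0\le k<K$ and using Lemma~\ref{lem_mult} and $\nm{\bar\sigma}^2\le4V$, we obtain
\begin{align}\label{consensus}
E_K+H+\tfrac12bP\le E_0+2\eta V+C\sqrt r\,\Phi.
\end{align}

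\subsection{Optimality Analysis}\label{sec_opt}
It remains to control the motion $V$ of the mean. Define
\begin{align*}
q(t)=\nabla G(x(t))-\nabla G(\bar x(t)),\quad g(t)=\alpha J\nabla F(\bar x(t)).
\end{align*}
Since $Jc_k=0$ and $J\tilde x(t)=0$, we have
\begin{align}\label{mean}
\bar x(t+1)=\bar x(t)-g(t)-Jq(t).
\end{align}
One would usually bound $q$ by the consensus error. At the threshold, that error need not be summable, by Theorem~\ref{thm_div}. We bound $q$ directly instead.

\begin{lemma}\label{lem_q}
We have $\eta\tau\sum_{t=1}^T\nm{q(t)}^2\lesssim\sqrt r\,\Phi$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app_q}.
\end{proof}

To state the rate, let $\nu=(\tau^2a)^{1/4}$, $\Delta_1=f(\bar x(1))-f^*$, and
\begin{align*}
\Upsilon=\frac{\Delta_1}{\alpha}+\frac{1}{Na}\Big(\nm{\nabla F(x(-1))}^2+\frac{\nm{\tilde x(-1)}^2}{\alpha^2\tau^2}\Big).
\end{align*}

\begin{theorem}\label{thm_conv}
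For every $\kappa\in(0,1)$, there are $\delta_\kappa,C>0$ such that \eqref{cond} implies
\begin{align*}
\sum_{t=1}^\infty\nm{\nabla f(\bar x(t))}^2&\le\frac{\Delta_1}{\alpha}+C\nu\Upsilon,\\
\frac{(a-\alpha L)^2}{N}\sum_{t=1}^\infty\nm{\tilde x(t)}^2&\le C\nu^2\alpha^2\Upsilon.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app_conv}.
\end{proof}

Combining Theorems~\ref{thm_div} and~\ref{thm_conv} gives the exact threshold.

\begin{theorem}\label{thm_exact}
Suppose that $(\tau+2)s_N\le4(1-\kappa)$ and $\tau s\le\delta_\kappa/2$. The second condition follows from the first if $\chi\ge8/\delta_\kappa$.
\begin{enumerate}
\item If $\rho(1+\alpha L)^\tau<1$, then consensus and optimality always hold, and both squared errors have time averages $O(1/T)$.
\item If $\rho(1+\alpha L)^\tau=1$, then optimality always holds at this rate, but consensus can fail.
\item If $\rho(1+\alpha L)^\tau>1$, then both can fail in the same run.
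\end{enumerate}
\end{theorem}
\begin{proof}
We have $\tau s\le\frac12$, so \eqref{alphastar} gives $\alpha^*L\le2s/\tau\le\delta_\kappa/\tau^2$. For $\alpha\le\alpha^*$, apply Theorem~\ref{thm_conv} with $a=\alpha^*L$. The negative statements follow from Theorem~\ref{thm_div}.
\end{proof}

\subsection{Round Complexity}\label{sec_rounds}
Consider problems with a common initial point $x_i(-1)=x^0$ such that
\begin{align*}
f(x^0)-f^*\le\Delta,\qquad\frac1N\sum_{i=1}^N\nm{\nabla f_i(x^0)}^2\le2L\Delta.
\end{align*}
Let $K_\epsilon(\alpha,\xi)$ be the worst-case number $\lceil t/\tau\rceil$ of rounds until the first $t\ge1$ with
\begin{align}\label{metric}
\nm{\nabla f(\bar x(t))}^2+\tfrac{L^2}{N}\nm{\tilde x(t)}^2<\epsilon^2.
\end{align}
The best possible coefficient of $L\Delta/\epsilon^2$ is
\begin{align*}
\mathcal{R}(\tau,W)=\inf_{(\alpha,\xi)\text{ admissible}}\ \limsup_{\epsilon\to0}\frac{\epsilon^2K_\epsilon(\alpha,\xi)}{L\Delta}.
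\end{align*}

\begin{theorem}\label{thm_rounds}
There is an absolute constant $C_0$ such that, for every $W$ and $\tau$,
\begin{align*}
\max\Big\{\frac{(\tau+2)\chi}{4}-1,\ \frac{\tau\chi}{20}\Big\}\le\mathcal{R}(\tau,W)\le C_0\tau\chi.
\end{align*}
Moreover, $\mathcal{R}(\tau,W)=(1+o(1))(\tau+2)\chi/4$ as $\chi\to\infty$, uniformly in $\tau$ and $W$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_rounds}.
\end{proof}

On poorly connected networks, $\tau$ local updates therefore multiply the worst-case number of rounds by about $(\tau+2)/3$. For $\tau=10$, the value used in the experiments of~\cite{MILE}, this factor tends to four. The reason is that stability limits the mixing per round to $s=O(1/(\tau\chi))$, and negative curvature then limits the progress per round $\tau\alpha L$ to about $s$.

\subsection{The Importance of Periodicity}\label{sec_jitter}
Now let \eqref{mile} use $W(t)=I-S$ at times $0=t_0<t_1<\cdots$ and $W(t)=I$ otherwise. One might expect a small weight to protect MILE against slightly irregular rounds. The following theorem shows that it does not.

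\begin{theorem}\label{thm_jitter}
There is an absolute constant $\delta_0>0$ with the following property. If $\tau s\le\delta_0$, then there are linear objectives with $f\equiv0$ and a schedule with $t_{k+1}-t_k\in\{\tau,\tau+1\}$ such that, from $x(-1)=0$ and for every $\alpha>0$,
\begin{align*}
\limsup_{t\to\infty}\nm{\tilde x(t)}^{1/t}>1.
\end{align*}
Consequently, if $\chi\ge4/\delta_0$, no pair $(\alpha,\xi)$ guarantees consensus under all such schedules.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_jitter}.
\end{proof}

\section{Comparisons with Existing Works}\label{sec_compare}

\begin{table}[t]
\caption{Nonconvex Guarantees with $\tau$ Local Updates ($\chi\ge2$)}
\label{tab}
\centering
\begin{tabular}{c|c|c}
\toprule
Algorithm & Factor in the round bound & Shown tight?\\
\midrule
MILE (this paper) & $\Theta(\tau\chi)$ & Yes\\
MILE \cite{MILE} & $\tau^4\chi^{3/2}$ at best & No\\
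LED \cite{LED} (optimality) & $O(\chi)$ & No\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Communication Cost}
Theorems~1 and~2 of~\cite{MILE} require $\alpha L\le(5B_2)^{-1/2}$. In the notation of that paper, $A_4^2\ge\tau/s$, and hence $B_2\ge\rho^2\tau^7/s^3$. For $\chi\ge2$, this forces $\alpha L=O(\tau^{-5}\chi^{-3/2})$, which gives the entry in Table~\ref{tab}. Appendix~\ref{app_rounds} shows that the largest admissible $\alpha L$ has order $\tau^{-2}\chi^{-1}$.

LED also transmits one vector per round. After the mixing matrix is rescaled, its optimality bound has the factor $O(\chi)$ for every $\tau$~\cite[Corollary~2]{LED}. Our lower bound uses only the gradient term of~\eqref{metric}, so it separates the two algorithms by a factor of order $\tau$. The difference is that LED scales down only its correction term, whereas the single weight of MILE also scales down the averaging.

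General nonconvex lower bounds, such as that of Sun and Hong~\cite{SunHong}, cover many more algorithms. They scale as $\sqrt\chi$ on particular graphs and do not grow with $\tau$. For DIGing on strongly convex problems, performance estimation shows that local updates can help~\cite{WangWang}. Our result is a worst-case statement, so it does not conflict with favorable experiments on particular tasks.

\subsection{Stability Conditions and Techniques}
For $\tau=1$, the restriction $(\tau+2)s_N<4$ is the known $4/3$ condition~\cite{D2,LiYan}. Sufficient nonconvex stepsize conditions for this case appear in~\cite{D2,SUDA}. We know of no earlier matching necessary and sufficient stepsize condition for \eqref{mile} on nonconvex problems.

The lifted viewpoint and the characteristic polynomial of $\Pi_0$ come from~\cite{MILE}. Linear objectives aligned with an eigenvector of $W$ were used for lower bounds in~\cite{Duchi}, and indefinite quadratics were used to test stepsize bounds for decentralized gradient descent in~\cite{ChoiKim}. Positivity inequalities such as those for $M_\pm$ are classical~\cite{ZF} and were applied to optimization algorithms in~\cite{LRP}. What we add is their exact matching to each local step, together with Lemma~\ref{lem_q}, which needs no convexity of $f$. Theorem~\ref{thm_jitter} is an instance of parametric resonance. A related instability of momentum gossip under an oscillating eigenvalue appears in~\cite[Appendix~G]{Dvinskikh}.

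\section{Conclusion}
With exact gradients and the best admissible parameters, the worst-case round complexity of MILE is proportional to $\tau\chi$ on every network. Under slow mixing and a fixed margin on the weight, its global nonconvex convergence is decided by the single number $\rho(1+\alpha L)^\tau$. Under slow mixing, its rounds also cannot be allowed to vary arbitrarily by one step. We have not optimized $\delta_\kappa$. The exact threshold outside the regime of Theorem~\ref{thm_exact} remains open, and stochastic gradients are not treated here.

\appendices

\section{Proof of Lemma~\ref{lem_res}}\label{app_res}
On the disagreement subspace, $0\preceq\Gamma\preceq S$ and $rI\preceq bS\preceq8I$. Hence \eqref{coercive} gives, for $0\le k\le K+1$,
\begin{align}\label{pointwise}
\nm{D_k}^2+b^2\nm{\Gamma\tilde Z_k}^2+r\nm{\tilde Z_k}^2\lesssim E^*.
\end{align}
Subtracting two consecutive instances of \eqref{osc} gives, for $1\le k<K$,
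\begin{align*}
(4A-bS)D_k=\sigma_k+B(I-S)\sigma_{k-1}+b(\hat p_k-\hat p_{k-1}).
\end{align*}
We use $4A-bS\succeq2\kappa I$ for these indices and \eqref{pointwise} for $k=0,K$ to obtain
\begin{align}\label{Dgamma}
\sum_{k=0}^K\nm{\tilde D_k}_\Gamma^2\lesssim H+b\nm{p}^2+E^*\lesssim\Phi.
\end{align}

Next, let $U_k=\ip{\Gamma\tilde Z_k}{A\tilde D_k+\Gamma\tilde Z_{k+1}}$ for $0\le k\le K$. Then $|U_k|\lesssim E^*$ by~\eqref{pointwise}. For $0\le k<K$, \eqref{osc} gives
\begin{align*}
U_{k+1}-U_k=\ip{\Gamma\tilde D_k}{A\tilde D_k}-b\ip{\Gamma\tilde Z_{k+1}}{SZ_{k+1}+\hat p_k}.
\end{align*}
Put $Y^2=\sum_{k=1}^K\nm{\Gamma\tilde Z_k}^2$. Summing this identity, and using \eqref{Dgamma} and $\Gamma S\succeq\Gamma^2$ on the disagreement subspace, yields $bY^2\le C\Phi+bY\nm{p}$. Thus $bY^2\lesssim\Phi$ by~\eqref{basic}. With \eqref{pointwise}, we obtain
\begin{align}\label{Zgamma}
b^2\sum_{k=0}^{K+1}\nm{\Gamma\tilde Z_k}^2\lesssim b\Phi,\qquad b^2\nm{\Gamma D}^2\lesssim b\Phi.
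\end{align}
The second bound follows from the first for $\tilde D$, and from $b^2\nm{\Gamma\bar D}^2\le b^2\eta^2V\lesssim b\Phi$ for $\bar D$.

Since $bS=rI+\frac{2b}B\Gamma$, equation \eqref{osc} can be rewritten as
\begin{align*}
(RZ)_k=-2\Gamma D_{k-1}-\tfrac{2b}{B}\Gamma Z_k-b\hat p_{k-1},\quad1\le k\le K.
\end{align*}
By \eqref{basic} and \eqref{Zgamma}, projecting this identity proves the bound on $R\tilde Z$, and differencing it proves the bound on $RD$ over $1\le k<K$. At most four other entries of $RD$ are nonzero, and \eqref{pointwise} bounds them.

Finally, \eqref{interp} and $I-S=(I-2\Gamma)/B$ give, for $0\le k<K$,
\begin{align*}
d_{k,j}-(\phi_jD)_k=-\tfrac2B(1-\gamma_j)\Gamma D_k+(e_{k+1,j}-e_{k,j}).
\end{align*}
From $|\omega_{jl}|\le2$ and $\pi_l\ge1/(2\tau)$, we have
\begin{align}\label{ediff}
\sum_{k=0}^{K-1}\nm{e_{k+1,j}-e_{k,j}}^2\lesssim b^2\nm{p}^2\lesssim\Phi.
\end{align}
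The entries $k=-1,K$ are again bounded by~\eqref{pointwise}. Hence $\nm{d_j-\phi_jD}^2\lesssim b\Phi$. The identity $Rd_j=\phi_jRD+R(d_j-\phi_jD)$ completes the proof.

\section{Proof of Lemma~\ref{lem_q}}\label{app_q}
The idea is that the network mean is close to a time average of each agent's own iterates. Let $m=\lceil\pi/(2\theta)\rceil$, so that $\cos m\theta\le0$ and $b\eta m^2\asymp rm^2\asymp1$. Define
\begin{align*}
w=\frac{z^m+z^{-m}-2\cos m\theta}{2-2\cos m\theta},\quad\Psi=\sum_{|l|<m}(m-|l|)z^l.
\end{align*}
The operator $w$ is a convex combination of shifts, with weights at most $\frac12$ on $z^{\pm m}$. The derivative bound for Chebyshev polynomials gives $|\cos l\varphi-\cos l\theta|\le l^2|\cos\varphi-\cos\theta|$. Therefore, on the unit circle,
\begin{align}\label{cheb}
|\Psi-\Psi(e^{\ii\theta})|\le m^4|R|,\qquad w=QR,\quad|Q|\le m^2,
\end{align}
where $Q$ contains only powers $z^l$ with $|l|<m$. Also, $0\le\Psi(e^{\ii\theta})\le m^2$.

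Write $q_{k,j}=q(k\tau+1+j)$ for $0\le k\le K$, and set $q_{k,j}=0$ otherwise. Since $wx-\bar x=(w-1)\bar x+w\tilde x$ and $G$ is $2a$-smooth,
\begin{align}
\nm{q}^2\lesssim{}&\nm{u-\nabla G(wx)}^2+a^2\nm{(w-1)\bar x}^2\nonumber\\
&+a^2\max_j\sum_{k=0}^K\nm{(w\tilde x_j)_k}^2.\label{qsplit}
\end{align}

For the first term, we apply \eqref{breg} and the convexity of $\mathcal{B}$ in its first argument. Omitting $j$ from the iterates, we have
\begin{align*}
&\sum_{k\in\mathbb{Z}}\nm{u_k-\nabla G((wx)_k)}^2\\
&\le2a\sum_{k\in\mathbb{Z}}\big\{\mathcal{B}(x_{k+m},x_k)+\mathcal{B}(x_{k-m},x_k)\big\}\\
&=2a\sum_{k\in\mathbb{Z}}\ip{u_{k+m}-u_k}{x_{k+m}-x_k}=2a\ip{p_j}{\Psi d_j}.
\end{align*}
By \eqref{cheb}, Parseval's identity, and Lemma~\ref{lem_res}, the first term is thus at most $Ca(m^2P+m^4\nm{p}\sqrt{b\Phi})$.

The second term is at most $a^2m^2V$ by~\eqref{basic}.

For the third term, \eqref{cheb} gives
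\begin{align*}
\sum_{k=0}^K\nm{(w\tilde x_j)_k}^2\le m^4\sum_{k=-m}^{K+m}\nm{(R\tilde x_j)_k}^2.
\end{align*}
Because $\sum_l\omega_{jl}=0$, we have, for $0\le k\le K$,
\begin{align*}
e_{k,j}=\sum_l\omega_{jl}\big\{q_{k,l}+\nabla G(\bar x_{k,l})-\nabla G(\bar x_{k,0})\big\}.
\end{align*}
Consequently, $\mathcal{E}_j:=\sum_{k=0}^K\nm{e_{k,j}}^2\lesssim b^2\nm{q}^2+\eta^2V$. Note that $R$ is the second difference plus $r$. By \eqref{interp}, Lemma~\ref{lem_res}, and \eqref{ediff}, the indices $1\le k<K$ contribute at most $C(b\Phi+r^2\mathcal{E}_j)$ to the sum of $\nm{(R\tilde x_j)_k}^2$.

For the other $2m+2$ indices, we write
\begin{align*}
(R\tilde x_j)_k=\tilde d_{k,j}-\tilde d_{k-1,j}+r\tilde x_{k,j}.
\end{align*}
The differences appear only at $k=0,K$. Their squared norms are at most $Cb\Phi$ by Lemma~\ref{lem_res} and~\eqref{pointwise}. Moreover, $\nm{\tilde x_{k,j}}^2\lesssim E^*/r+\mathcal{E}_j$ by \eqref{interp} and~\eqref{pointwise}. As $mr\lesssim1$, these indices contribute at most $C(b\Phi+r\mathcal{E}_j)$. The third term of \eqref{qsplit} is therefore at most $Ca^2m^4(b\Phi+rb^2\nm{q}^2)$.

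We multiply \eqref{qsplit} by $\eta b^2$ and use $ab=\eta$ and $b\eta m^2\asymp1$ to get
\begin{align*}
\eta b^2\nm{q}^2\lesssim\eta P+\frac{\nm{p}\sqrt{b\Phi}}{b}+\eta^2V+\eta\Phi+r\eta\nm{q}^2.
\end{align*}
For small $\delta_\kappa$, the last term is absorbed by the left-hand side. Each other term is at most $C\sqrt r\,\Phi$. The lemma follows from $\sum_{t=1}^T\nm{q(t)}^2\le2\tau\nm{q}^2$.

\section{Proof of Theorem~\ref{thm_conv}}\label{app_conv}
By \eqref{mean} and the $a$-smoothness of $\alpha F$,
\begin{align*}
\alpha F(\bar x(t+1))\le{}&\alpha F(\bar x(t))-\ip{g(t)}{g(t)+Jq(t)}\\
&+\tfrac a2\nm{g(t)+Jq(t)}^2.
\end{align*}
For small $\delta_\kappa$, we have $a\le\nu^4\le\nu/2$ and $\nu\le\frac12$. Young's inequality then gives
\begin{align}\label{descent}
(1-\nu)\sum_{t=1}^T\nm{g(t)}^2\le N\alpha\Delta_1+\frac1\nu\sum_{t=1}^T\nm{q(t)}^2.
\end{align}
Since $\sqrt r\asymp\nu^2$, combining \eqref{mean}, \eqref{descent}, and Lemma~\ref{lem_q} yields $\eta V\lesssim\eta\tau N\alpha\Delta_1+\nu\Phi$. Let $I_0=E_0+\eta\tau N\alpha\Delta_1$. Substituting into \eqref{consensus} gives
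\begin{align*}
E_K+H+bP+\eta V\le CI_0+C\nu\Phi,
\end{align*}
where we may assume $C\ge1$. Choose $\delta_\kappa$ so that $C\nu\le\frac12$. Then
\begin{align}\label{record}
E_K+\tfrac12(H+bP+\eta V)\le CI_0+\tfrac12\max_{0\le k\le K}E_k
\end{align}
for every $K\ge1$. Induction on $K$ gives $E_K\le2CI_0$, and \eqref{record} then gives $\Phi\lesssim I_0$ uniformly in $K$.

To bound $E_0$, let $g_0=\alpha\nm{\nabla F(x(-1))}$. The point $Z_0$ results from two gradient steps, so
\begin{align*}
\nm{Z_0-x(-1)}+\alpha\nm{\nabla F(Z_0)}\lesssim g_0.
\end{align*}
By \eqref{rounds}, $\nm{x_{0,1}-x_{0,0}}\lesssim g_0+\nm{SZ_0}$, and each later increment in that round is at most $\beta$ times the preceding one in norm. Thus $\nm{D_0}\lesssim\tau g_0+\nm{\tilde Z_0}$, and \eqref{coercive} gives $E_0\lesssim\tau^2g_0^2+\nm{\tilde x(-1)}^2$.

Since $\eta\ge\tau a$, it follows that $I_0\lesssim\eta\tau N\alpha^2\Upsilon$. Lemma~\ref{lem_q} now yields
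\begin{align*}
\sum_{t=1}^\infty\nm{q(t)}^2\lesssim\nu^2N\alpha^2\Upsilon.
\end{align*}
The first claim follows from \eqref{descent} and $\nm{g(t)}^2=N\alpha^2\nm{\nabla f(\bar x(t))}^2$. The second follows from $\nm{q(t)}\ge(a-\alpha L)\nm{\tilde x(t)}$.

\section{Proof of Theorem~\ref{thm_rounds}}\label{app_rounds}
\subsection{Lower Bound}
Let $\epsilon^2<2L\Delta$, $n=1$, and $x^0=0$. Give every agent the same function $f$. Its derivative equals $-\epsilon$ up to the point $\Delta/\epsilon-\epsilon/(2L)$, then increases with slope $L$ to zero, and then stays zero. We have $f(0)-f^*=\Delta$. On this problem MILE is gradient descent, and \eqref{metric} fails while $(t+1)\alpha\epsilon\le\Delta/\epsilon-\epsilon/(2L)$. Hence
\begin{align*}
K_\epsilon(\alpha,\xi)\ge\frac{1}{\tau\alpha L}\Big(\frac{L\Delta}{\epsilon^2}-\frac12\Big)-1.
\end{align*}
Let $(\alpha,\xi)$ be admissible. Theorem~\ref{thm_div} gives $s<4/((\tau+2)\chi)$ and $\alpha<\alpha^*$. If $(\tau+2)\chi>4$, then $\rho>0$, and \eqref{alphastar} gives
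\begin{align*}
\frac1{\tau\alpha L}>\frac1s-1>\frac{(\tau+2)\chi}{4}-1.
\end{align*}
Otherwise the right-hand side is nonpositive and the bound is trivial. If $(\tau+2)\chi\ge5$, the right-hand side is at least $\tau\chi/20$. If $(\tau+2)\chi<5$, then $\tau\le2$. Admissibility on $f_i(x)=Lx^2/2$ requires $\alpha L<2$, so $1/(\tau\alpha L)>\frac14>\tau\chi/20$.

\subsection{Upper Bound}
Fix $\kappa$, choose $\xi$ with $(\tau+2)s_N=4(1-\kappa)$, and set
\begin{align*}
a=\min\{s/\tau,\ \delta_\kappa/\tau^2\},\qquad\alpha L=(1-\kappa)a.
\end{align*}
By \eqref{alphastar}, condition \eqref{cond} holds, so the pair is admissible by Theorem~\ref{thm_conv}. The bound on $Z_0-x(-1)$ in Appendix~\ref{app_conv} and smoothness give $\Delta_1\le(1+Ca)\Delta$. Hence $\Upsilon\lesssim\Delta/\alpha$. By Theorem~\ref{thm_conv}, the left-hand sides of \eqref{metric} sum to at most $(1+C\nu)\Delta/\alpha$. Therefore,
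\begin{align*}
\mathcal{R}(\tau,W)\le\frac{1+C\nu}{(1-\kappa)\tau a}.
\end{align*}
For $\kappa=\frac12$, we have $\tau s\le2$ and thus $\tau a\ge\delta_\kappa s/2$. This gives $\mathcal{R}\le C_0\tau\chi$. For fixed $\kappa$ and $\chi\ge4/\delta_\kappa$, we have $\tau a=s$ and $\nu\le(4/\chi)^{1/4}$, so
\begin{align*}
\mathcal{R}(\tau,W)\le\big(1+C\chi^{-1/4}\big)\frac{(\tau+2)\chi}{4(1-\kappa)^2}.
\end{align*}
Letting $\chi\to\infty$ and then $\kappa\to0$ completes the proof.

\section{Proof of Theorem~\ref{thm_jitter}}\label{app_jitter}
Use \eqref{hard} with $h=0$, $s'=s$, $g=1$, and $y(-1)=0$. The state $(y,\dot y)$ is real, nonzero, and proportional to $\alpha$, so one schedule serves all stepsizes. Let $\ell=\tau+\frac12$. By \eqref{mono}, a round of length $\ell\pm\frac12$ acts as
\begin{align*}
\begin{bmatrix}1&\pm\frac12\\0&1\end{bmatrix}\Pi,\qquad\Pi=\begin{bmatrix}1-\ell s&\ell\rho\\-s&\rho\end{bmatrix}.
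\end{align*}
For small $\delta_0$, the number $\lambda=\ell-s(\ell+1)^2/4$ is positive. We represent a state $X=(y,\dot y)^\top$ by the complex number
\begin{align*}
\Omega=\sqrt\lambda\,\dot y+\ii\sqrt s\,\big(y-\tfrac{\ell-1}{2}\dot y\big).
\end{align*}
Direct expansion gives $|\Omega|^2=\det[\Pi X,X]$. Since $\det\Pi=\rho$, the matrix $\Pi$ multiplies $\Omega$ by $\sqrt\rho\,e^{\ii\vartheta}$ for a fixed angle $\vartheta$. Its trace gives $\cos\vartheta>0$ and $\sin^2\vartheta=s\lambda/\rho$. The remaining factor is the shear
\begin{align*}
\Omega\mapsto\Omega\pm\ii\varsigma\operatorname{Re}\Omega,\qquad\varsigma=\tfrac12\sqrt{s/\lambda}.
\end{align*}

Let $\varphi_k$ be the argument of $\Omega$ just before the $k$th shear. We choose the sign, that is, the length of the round, so that the shear multiplies $|\Omega|^2$ by at least $1+\varsigma|\sin2\varphi_k|$.

As $\tau s\to0$, uniformly in $\tau$, we have $\vartheta\to0$, $s/\varsigma\to0$, and $\varsigma/|\vartheta|=(1+o(1))/(2\ell)\le\frac13+o(1)$. For small $\delta_0$, a shear therefore changes the argument by at most $\arcsin\varsigma\le|\vartheta|/2$. Hence $\varphi_k$ moves in one direction, in steps between $|\vartheta|/2$ and $3|\vartheta|/2$.

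A full turn takes at most $4\pi/|\vartheta|+1$ steps. The set $\{|\sin2\varphi|\ge\frac12\}$ consists of four arcs of length $\pi/3$, and each traversal of an arc takes at least $2\pi/(9|\vartheta|)-1$ steps. For small $\delta_0$, the long-run fraction of steps in this set is thus at least $\frac15$. Writing $\Omega_k$ for the state at time $t_k$, we conclude that
\begin{align*}
\liminf_{k\to\infty}\frac{\log|\Omega_k|^2}{k}\ge\log(1-s)+\frac15\log\Big(1+\frac\varsigma2\Big)>0,
\end{align*}
because $s/\varsigma$ is small. Since $\nm{\tilde x(t)}=|y(t)|$, the first claim follows.

If $\chi\ge4/\delta_0$, every weight satisfies $\tau s\le\delta_0$ or $(\tau+2)s_N\ge4$. Theorem~\ref{thm_div} covers the latter case, which proves the second claim.

\end{document}
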